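# Self-Verification with Harmonic Replay Prevents Model Collapse at the Optimal Rate, Without Global Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A model retrained on its own outputs can be stabilized by letting the base model select among $N$ candidates. The guarantee of Fu et al. [2025] for this loop requires $N>C_0^{-1}\log(1/C_0)$, where $C_0$ is a lower bound on the probability of a fully verified output, and it leaves an error of order $1/N$. For long outputs, $C_0$ can be exponentially small. We replace it by a local quantity $c$, the probability of improving on a typical output by one of $L$ verifier levels. When each generation has average fitting error $\delta$, we show that two candidates stabilize the original loop, but that its worst-case error grows linearly in $L$. Our main result removes this growth. If the loop periodically samples from its past checkpoints with harmonic weights, it fails on an $O(\delta+\delta/(Nc))$ fraction of prompts, for every $N\ge2$ and independently of $L$, $C_0$ and the number of generations. This rate is worst-case optimal among all replay schedules, and the memory used is nearly optimal. For Transformer-based language models, we obtain a sequence-level bound with a $1/n$ statistical term and no confidence assumption on the trained models.

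## 1 Introduction

Generative models now produce much of the data on which their successors are trained. Each round of training introduces errors that the next round inherits, and their accumulation is known as *model collapse* [Shumailov et al., 2024, Alemohammad et al., 2024]. Real data can arrest it [Bertrand et al., 2024, Gerstgrasser et al., 2024], and so can an external verifier [Feng et al., 2025, Yi et al., 2025].

Fu et al. [2025] study a loop that needs neither. A frozen base model scores $N$ candidates from the current model, and the next model is trained on the selected ones. Their main theorem states that, for $N>C_0^{-1}\log(1/C_0)$ and $T\to\infty$,

$$
\mathrm{Err}(\mathcal G_T)\lesssim \epsilon(\gamma)+\frac{D_{\rm TV}}{\tau}+\frac1N\Big(1+\frac{D_{\rm TV}}{C_0}\log\frac1{D_{\rm TV}}\Big)\log\frac1\tau . \tag{1}
$$

Here $\epsilon(\gamma)$ is the error of the verifier, $D_{\rm TV}$ is the error per generation, and $1-\tau$ is a confidence threshold.

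This bound has three limitations. It does not tend to $\epsilon(\gamma)$ as training becomes exact. Its confidence condition concerns all future models, whose degradation is the very thing at issue. Finally, a response of $\ell$ tokens, each acceptable with probability $\rho$, is fully acceptable with probability $\rho^\ell$, so the required $N$ is exponential in $\ell$. We address all three.

1. **Local Confidence in Place of Coverage.** We only ask that a model which has mastered one of $L$ score levels reach the next with probability $c$. The original loop is then stable for every $N\ge2$ (Theorem 2). The case $L=1$ removes both the threshold on $N$ and the additive $1/N$ from (1).

2. **An Error Bound Independent of the Number of Levels.** With *harmonic replay*, the failure probability is $O(\delta/\tau+\delta/(Nc))$, however large $L$ is (Theorem 3). Fitting errors may be adversarial and correlated across generations.

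3. **Matching Lower Bounds.** No replay schedule has a better worst-case rate. A loop that looks back only $m$ generations incurs an additional term proportional to $\delta L/m$ (Theorem 4).

4. **Sequence-Level Guarantees for LLMs.** A revision step that uses only the base model enforces local confidence. This gives a finite-sample bound for whole responses with two candidates per prompt (Theorem 5).

## 2 Related Work

At the population level, retraining on curated samples increases reward and converges [Ferbach et al., 2024, Zhao et al., 2025]. With finite samples, Huang et al. [2025] analyze one round of best-of-$N$ training. Their failure probability is of order $\log|\Pi|/(\tau n)+C_{\rm cov}\log(2/\tau)/N$, where $\Pi$ is the model class and $C_{\rm cov}$ is a coverage coefficient. We adopt their notion of failure.

Several later works treat many rounds. Fu et al. [2026] prove an $n^{-1/2}$ rate for self-rewarding training under a minimum confidence that holds along the whole trajectory. Liu et al. [2026] obtain $n^{-1/2}$ bounds for rejection-sampling fine-tuning when most prompts have an acceptance rate comparable to the mean. Huang et al. [2026] give policy optimization guarantees governed by the coverage of the base model. All of these depend on the probability of a complete high-scoring response. Mousavi-Hosseini and Erdogdu [2026] show that process rewards let policy gradient methods work with token-level coverage instead, and Section 5 uses step-level scores for the same reason.

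The closest work is Fu et al. [2025], whose filter and per-generation error model we keep. The new element here is a replay schedule under which errors do not accumulate across levels. Appendix B credits the ideas behind its analysis.

## 3 Preliminary

Prompts are drawn from $\mu$, and responses lie in a finite set $\mathcal Y$. A model $\mathcal G(\cdot\mid x)$ is a conditional law on $\mathcal Y$. The base model $\mathcal G_0$ is fixed. We often suppress $x$. Logarithms are natural, and $\lesssim$ hides absolute constants.

**Self-Verification.** Fix a score $s(y\mid x)$, by default $\log\mathcal G_0(y\mid x)$, and a margin $\gamma\ge0$. Given a law $Q$, draw $N$ independent candidates and discard those scoring more than $\gamma$ below the best. Return one of the rest, counted with multiplicity, with probability proportional to $e^{s}$ (uniformly if all scores are $-\infty$). Write $\mathrm{Sel}(Q)$ for the law of the output.

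**Recursive Training Loops.** Generation $t$ samples from a *generator* $P_t$. Each sample may pass through a fixed *revision kernel* $R(\cdot\mid x,y)$ that never lowers its score. The candidate law and the training target are

$$
Q_t=P_tR,\qquad \mathcal G_t^*=\mathrm{Sel}(Q_t).
$$

The model $\mathcal G_t$ is fitted to samples from $\mathcal G_t^*$. The *plain loop* has $P_t=\mathcal G_{t-1}$. Revision is optional: with $R$ the identity, the plain loop is that of Fu et al. [2025].

**Harmonic Replay.** Divide the generations into epochs of length $k$. Epoch $i$ ends with the *checkpoint* $\widehat{\mathcal G}_i=\mathcal G_{ik}$, and $\widehat{\mathcal G}_i=\mathcal G_0$ for $i\le0$. Given a memory $M$, the first generation of epoch $i$ uses

$$
P_{(i-1)k+1}=\sum_{j=1}^M\Big(\frac1{2jH_M}+\frac1{2M}\Big)\widehat{\mathcal G}_{i-j},\qquad H_M=\sum_{j=1}^M\frac1j. \tag{2}
$$

All other generations use $P_t=\mathcal G_{t-1}$. Each prompt still receives $N$ candidates, and no real data are used.

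## 4 Main Results: The Optimal Error of Verified Recursive Training

We first show that verification alone can fail. We then bound the error of the plain loop under local confidence, and finally prove that replay attains the optimal rate.

### 4.1 Assumptions and Definitions

**Definition 1** (Ladder). A set $U\subseteq\mathcal Y$ is an *upper set* if $y\in U$ and $s(y')\ge s(y)$ imply $y'\in U$. Its enlargement is the upper set

$$
U^{(1)}=\{y: s(y)\ge s(y')-\gamma\text{ for some }y'\in U\},
$$

and $U^{(j)}$ is its $j$-fold enlargement. A *ladder* is a chain of nonempty upper sets $\mathcal Y=A_0\supseteq A_1\supseteq\dots\supseteq A_L$, which may depend on $x$. Its *target* is $A^\star=A_L^{(3)}$. It is *separated* if $A_h^{(1)}=A_h$ for all $h$.

For a separated ladder all superscripts can be ignored. Every ladder is separated when $\gamma=0$.

**Assumption 1** (Local Confidence). There are $c_1,\dots,c_L\in(0,1]$ such that, for all $x$, $t\ge0$ and $1\le h\le L$,

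$$
\mathcal G_t\big(A_{h-1}^{(4)}\mid x\big)\ge\tfrac12\quad\Longrightarrow\quad(\mathcal G_tR)(A_h\mid x)\ge c_h .
$$

We write $c=\min_h c_h$.

For $L=1$ and no revision, this is a lower bound on the mass of the verified set. For $L>1$, it allows a model to give the top level probability zero.

**Definition 2** (Fitting Error). Let $e_t(x)=D_{\rm TV}(\mathcal G_t^*(\cdot\mid x),\mathcal G_t(\cdot\mid x))$. For a separated ladder, one may instead use throughout the smaller squared Hellinger distance $D_{\rm H}^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. Let $\delta\in(0,1]$ satisfy $\mathbb E\,e_t(x)\le\delta$ for all $t\ge1$.

Probabilities and expectations are over a fresh prompt $x\sim\mu$ and any randomness in training. Nothing else is assumed about the errors.

**Definition 3** (Failure Probability and Test Error). Fix $\tau\in(0,1/2]$. Let $y_T^+(x)$ be a most likely response of $\mathcal G_T$, and let $y^*(x)$ be the correct response. Put

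$$
\mathrm{Fail}(\mathcal G_T)=\mathbb P\big[\mathcal G_T(A^\star\mid x)<1-\tau\big],\qquad \mathrm{Err}(\mathcal G_T)=\mathbb P\big[y_T^+(x)\ne y^*(x)\big].
$$

With $\epsilon=\mathbb P[y_T^+\ne y^*,\ \mathcal G_T(A^\star)\ge1-\tau]$, we have

$$
\mathrm{Err}(\mathcal G_T)\le\epsilon+\mathrm{Fail}(\mathcal G_T). \tag{3}
$$

Let $\boldsymbol y^+_{\gamma'}=\{y:s(y)\ge\max s-\gamma'\}$. The calibration assumption of Fu et al. [2025] is that $\mathbb P[y_T^+\neq y^*\mid \mathcal G_T(\boldsymbol y_{\gamma'}^+)\ge1-\tau]\le\epsilon(\gamma')$. It gives $\epsilon\le\epsilon(\gamma')$ whenever $A^\star\subseteq\boldsymbol y^+_{\gamma'}$.

### 4.2 Model Collapse without Local Confidence

**Theorem 1** (Collapse under Verification). *There is a one-parameter class of deterministic models, containing an error-free base model, with the following property. For all $N$, $\gamma$ and $n$, the plain loop without revision, trained by a maximum likelihood estimator on $n$ samples per generation, has realizable targets and*

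$$
\mathbb E\,e_t\le\frac1{n+1},\qquad \mathrm{Err}(\mathcal G_T)\ge1-e^{-T/(n+1)}.
$$

**Remark 1. The Hypotheses behind (1).** Fu et al. [2025] define $C_0$ as the least confidence of any model in its *own* top prediction. In Theorem 1 this equals one, so it cannot suffice when errors are averaged over prompts. Their proof (their Appendix E) uses three properties:

- $\mathcal G_t(\boldsymbol y_\gamma^+\mid x)\ge C_0$.
- $D_{\rm TV}$ bounds the distance from $\mathcal G_t$ to $\mathcal G_t^*$.
- The filter returns a member of $\boldsymbol y_\gamma^+$ whenever one is drawn.

These are Assumption 1 with $L=1$, Definition 2, and separation. We compare with (1) under these hypotheses.

### 4.3 Mitigating Collapse with Local Confidence

**Theorem 2** (Error Bound for the Plain Loop). *Let $N\ge2$, suppose Assumption 1 holds, and put*

$$
K=\sum_{h=1}^L\Big(1+\frac{\log(1/c_h)}{\log N}\Big).
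$$

*For every $T\ge\lceil12K\rceil+\lceil4\log(2/\tau)\rceil$, the plain loop satisfies*

$$
\mathrm{Fail}(\mathcal G_T)\lesssim\delta\Big(\frac1\tau+\frac1{Nc}+K\Big).
$$

**Corollary 1** (One Level). *Suppose $\mathcal G_t(\boldsymbol y_\gamma^+\mid x)\ge C_0$ for all $t$ and $x$, and $\boldsymbol y_\gamma^+$ is separated. For every $N\ge2$, after $O(\log(2/\tau)+\log(1/C_0)/\log N)$ generations of the plain loop,*

$$
\mathrm{Err}(\mathcal G_T)\le\epsilon(\gamma)+O\Big(\frac\delta\tau+\frac\delta{NC_0}\Big).
$$

*Without separation, the same holds with $\epsilon(4\gamma)$ in place of $\epsilon(\gamma)$.*

In the range of $N$ covered by (1) we have $NC_0\ge\log2$. The bound is then $\epsilon(\gamma)+O(\delta/\tau)$, so the entire last term of (1) disappears.

**Remark 2. Enforcing Local Confidence.** If $R(A_h\mid x,y)\ge2c_h$ for every $y\in A_{h-1}^{(4)}$, then Assumption 1 holds whatever models are trained. For example, let $\gamma=0$ and let the scores $\log\mathcal G_0$ span an interval of length at most $L\Delta$. Suppose that, with probability at least $2c$, a revision gains $\Delta$ or lands in $\boldsymbol y_{\gamma'}^+$. Then the ladder $A_h=\{s\ge\min s+h\Delta\}\cup\boldsymbol y^+_{\gamma'}$ qualifies, even if $\mathcal G_0(\boldsymbol y_{\gamma'}^+)$ is exponentially small in $L$.

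The simplest revision draws one response from $\mathcal G_0$ and keeps it if it scores higher. It gives a bound that assumes nothing about the confidence of trained models.

**Corollary 2** (Base Coverage Only). *Use this revision in the plain loop, with $L=1$ and $A_1=\boldsymbol y_\gamma^+$. Let $C_\gamma=\mathbb E[1/\mathcal G_0(\boldsymbol y_\gamma^+\mid x)]$. For every $N\ge2$, after $O(\log(2C_\gamma/(\tau\delta)))$ generations,*

$$
\mathrm{Fail}(\mathcal G_T)\lesssim\delta/\tau+\sqrt{C_\gamma\delta/N}.
$$

### 4.4 Mitigating Collapse through Harmonic Replay

The term $\delta K$ has a simple origin. One generation can lose a $\delta$ fraction of the prompts, and each of them may need about $K$ generations to climb the ladder again. Our main theorem eliminates this term.

**Theorem 3** (Error Bound with Harmonic Replay). *Let $N\ge2$, $\gamma\ge0$ and $\eta\in(0,1]$, and suppose Assumption 1 holds. Run harmonic replay with $M\ge(21L)^{1+\eta}$ and $k=k_1+k_2+k_3$, where*

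$$
k_1=\Big\lceil5\log\frac{40}\eta\Big\rceil,\qquad k_2=\Big\lceil12+\frac{12\log(1/c)}{\log N}\Big\rceil,\qquad k_3=\Big\lceil4\log\frac2\tau\Big\rceil .
$$

*Then at every checkpoint $T=Ik$ with $I>M$,*

$$
\mathrm{Fail}(\mathcal G_T)\le C_\eta\,\delta\Big(\frac1\tau+\frac1{Nc}\Big),\qquad\text{and hence}\qquad \mathrm{Err}(\mathcal G_T)\le\epsilon+C_\eta\,\delta\Big(\frac1\tau+\frac1{Nc}\Big), \tag{4}
$$

*where $C_\eta\lesssim\eta^{-2}\log(2/\eta)$.*

Say that a loop has *memory* $m\in\{1,2,\dots,\infty\}$ if each $P_t$ is a mixture of the $m$ most recent models. The weights are arbitrary and may be chosen adaptively.

**Theorem 4** (Lower Bounds). *Let $N\ge2$, $\gamma\ge0$, $L\ge1$, $0<c\le1/8$ and $\delta\in(0,1]$. Fix a loop of memory $m$ without revision. For every $T\ge1$, there are a base model with $s=\log\mathcal G_0$, a separated ladder, and fitted models satisfying Assumption 1 with $c_h=c$ and Definition 2 in total variation, such that*

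$$
\mathrm{Fail}(\mathcal G_T)\gtrsim\min\Big\{1,\ \delta\Big(\frac1\tau+\frac1{Nc}\Big)\Big\}.
$$

*Put $\Lambda=L\log(1/c)/\log N$. If $T\ge m+\Lambda$, there is also such an instance with*

$$
\mathrm{Fail}(\mathcal G_T)\gtrsim\min\{1,\ \delta\Lambda/m\}.
$$

**Remark 3. The Role of Memory.** The first lower bound matches the failure bound in (4) in all of $\delta,\tau,N,c$. The second, with $m=1$, shows that Theorem 2 is sharp for $N\le1/c$. So no analysis of the plain loop under these hypotheses can give (4). For fixed $N,c,\tau$, an $L$-independent rate requires memory $\Omega(L)$, and Theorem 3 uses $O(L^{1+\eta})$.

**Remark 4. Comparison with Previous Works.**

1. **Two Candidates vs. Inverse Coverage.** Bound (1) requires $N>C_0^{-1}\log(1/C_0)$, and the one-round bound of Huang et al. [2025] is informative only for $N\gtrsim C_{\rm cov}$. Bound (4) holds for $N=2$ and tends to $\epsilon$ as $\delta\to0$.

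2. **Local vs. Global Confidence.** On a ladder whose top level has mass $c^L$, a bound in terms of complete responses involves $c^{-L}$. Theorem 2 reduces this to $1/c+L\log(1/c)$, and Theorem 3 reduces it to $1/c$.

3. **Fast vs. Slow Rates.** For separated ladders our bounds are linear in the squared Hellinger error. Maximum likelihood therefore contributes $1/n$, as in the one-round analysis of Huang et al. [2025]. The multi-round bounds of Fu et al. [2025, 2026] and Liu et al. [2026] scale as $n^{-1/2}$, although the latter two concern different update rules.

**Remark 5. Proof Sketch of Theorem 3.** The proof treats each prompt separately.

**Step 1: A Clean Epoch Gains a Level.** Call an epoch *clean* if its fitting errors at this prompt are small. This fails with probability $O(\delta/\tau+\delta/(Nc))$. If the replay mixture gives constant mass to level $h<L$, a clean epoch ends at level $h+1$ or higher.

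**Step 2: Levels Cannot Rise at Every Time Scale.** Let $v_i$ be the level of checkpoint $i$. By Step 1, a clean checkpoint below the top is strictly higher than most of its predecessors, in harmonic weight. But Hilbert's inequality implies that every sequence in $\{0,\dots,L\}$ satisfies

$$
\frac1M\sum_{1\le i<i'\le M}\frac{\operatorname{sgn}(v_{i'}-v_i)}{i'-i}\le2+\log L .
$$

The total harmonic weight is about $\log M$, which is larger. So if few of the last $M$ epochs are unclean, a constant fraction of their checkpoints are at the top.

**Step 3: The Last Epoch.** The uniform half of (2) now gives constant mass to the top level, and one clean epoch suffices. We only need a small *fraction* of unclean epochs. Markov's inequality therefore replaces a union bound over the climb, and no factor of $L$ appears.

## 5 Application to Transformer-based LLMs

Let $\mathcal Y=\mathcal V^\ell$ for a vocabulary $\mathcal V$, and let $\mathcal G_\theta(y\mid x)=\prod_{h=1}^\ell\mathcal G_\theta(y_h\mid x,y_{<h})$.

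**Assumption 2** (Bounded Parameters). The parameter set $\Theta$ is a compact subset of the Euclidean ball of radius $B$ in $\mathbb R^p$. Every next-token log-probability is $\lambda$-Lipschitz in $\theta$.

The bounded Transformers of Fu et al. [2025] satisfy this for some finite $\lambda$, since they compose locally Lipschitz maps on a compact set. Only $\log\lambda$ enters the bound.

Accept a token $v$ after a prefix $S$ if $\log\mathcal G_0(v\mid S)\ge\max_{v'}\log\mathcal G_0(v'\mid S)-\gamma_0$, for a fixed $\gamma_0\geq0$. This is their token-level test. Let $\rho$ be the infimum over prefixes of the probability that $\mathcal G_0$ produces an accepted token. Always $\rho\ge1/|\mathcal V|$.

We score a response by the number of its leading accepted tokens and filter with margin $\gamma=0$. A revision keeps the accepted prefix and resamples the remainder once from $\mathcal G_0$. The ladder is $A_h=\{s\ge h\}$ for $0\le h\le\ell$, so $A^\star$ is the set of fully accepted responses. Each $\mathcal G_t$ maximizes the likelihood of $n$ fresh pairs from $\mu\otimes\mathcal G_t^*$. Define the approximation error

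$$
\alpha=\sup_{t\ge1}\ \mathbb E\Big[\inf_{\theta\in\Theta}\mathbb E_{x}\,\mathrm{KL}\big(\mathcal G_t^*(\cdot\mid x)\,\|\,\mathcal G_\theta(\cdot\mid x)\big)\Big].
$$

**Theorem 5** (Error Bound for Transformer-based LLMs). *Under Assumption 2, run harmonic replay as in Theorem 3 with $L=\ell$, $c=\rho/2$, $\eta=1$ and any $N\ge2$. At every checkpoint $T=Ik$ with $I>M$,*

$$
\mathrm{Fail}(\mathcal G_T)\lesssim\Big(\frac1\tau+\frac1{N\rho}\Big)\Big(\alpha+\frac{1+p\log(1+2B\lambda\ell n)}n\Big).
$$

**Remark 6. Whole Responses from Two Candidates.** The Transformer theorem of Fu et al. [2025] concerns a single next token, assumes realizable targets, and has statistical term of order $n^{-1/2}$. Theorem 5 concerns all $\ell$ self-generated tokens at once. Its only explicit dependence on $\ell$ is inside a logarithm, although $\mathcal G_0(A^\star)$ may be $\rho^\ell$. The constant $\rho$ depends on the base model alone. The proof applies unchanged to any other accept/reject test on steps.

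## 6 Conclusion

Self-verification does not need a model to produce fully verified responses with appreciable probability. Two candidates and a chance of local improvement are enough for stability. Without memory, the worst-case error grows with the number of improvements needed. Harmonic replay removes this growth and attains the optimal worst-case rate $\delta/\tau+\delta/(Nc)$.

# Appendix

## A Overview

- **Appendices B–D** discuss the origins of the techniques, limitations, and broader impacts.
- **Appendix E** proves Theorem 3 and the lemmas on selection.
- **Appendix F** proves Theorem 1.
- **Appendix G** proves Theorem 2 and its corollaries.
- **Appendix H** proves Theorem 4.
- **Appendix I** proves Theorem 5.

## B Related Work: Levels, Memory and Multiscale Graphs

Assumption 1 follows the level-based analysis of evolutionary algorithms [Corus et al., 2018], which combines an upgrade probability with multiplicative growth under selection. In our setting the perturbations are adversarial and are controlled only on average over prompts.

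Earlier iterates are known to reduce error propagation in approximate dynamic programming [Scherrer and Lesner, 2012] and in a model of self-play [Jiang, 2026]. Khan et al. [2026] use mixtures of checkpoints as supervision in practice.

The schedule (2) is motivated by depth-robust graphs, which retain long paths after a constant fraction of their vertices is removed [Erdős et al., 1975, Schnitger, 1983]. Alwen et al. [2017] construct such graphs with roughly harmonic edge lengths. Lemma 7 expresses a principle used by Charikar et al. [2007] and Guruswami et al. [2008]: on a multiscale acyclic graph, an ordering with few levels has little advantage over a random one. The use of the discrete sine transform comes from the former paper.

Appendix I uses the standard Hellinger analysis of maximum likelihood [Zhang, 2006]. Foster et al. [2024] emphasized that it incurs no explicit horizon factor for sequences.

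## C Limitations

Theorem 4 is a lower bound over all fitting errors of a given average size. A particular learner may do better. Replay stores $M$ checkpoints and needs a burn-in of $(M+1)k$ generations, and its guarantee is stated at checkpoints. The numerical constants are not optimized. For non-separated ladders, the target is enlarged by up to $3\gamma$ and errors are measured in total variation.

In Theorem 5, $\alpha$ includes the cost of fitting filtered mixtures and may depend on $\ell$. When the vocabulary can be enumerated, accepted responses can also be decoded directly from $\mathcal G_0$, so the content of that theorem is the stability of the trained models. Our bounds do not address output diversity or reduce the verifier's own error $\epsilon$.

## D Broader Impacts

This work is theoretical. The loops it studies concentrate on what the verifier prefers, and so they also preserve its biases.

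## E Proof of Theorem 3: Error Bound with Harmonic Replay

Fix a prompt and a realization of training. Everything below is deterministic, except where a probability is taken explicitly. Put

$$
g(u)=1-(1-u)^N,\qquad \beta=1-4^{-1/N},\qquad r=\frac{g(\beta)}\beta=\frac3{4\beta}.
$$

The function $g$ is concave with $g(0)=0$, so $g(u)/u$ is nonincreasing and at least one. Since $\beta\le\min\{1/2,(\log4)/N\}$, we have $r\ge\max\{3/2,N/2\}$, and thus $r^3\ge N$. Hence

$$
\sqrt r\ge1.21,\qquad \log\sqrt r>\tfrac15,\qquad \log\sqrt r\ge\tfrac16\log N. \tag{5}
$$

Recall that $D_{\rm H}^2\le D_{\rm TV}\le\sqrt{2D_{\rm H}^2}$. With either choice of $e_t$, the triangle inequality in $\ell_2$ gives, for every set $E$,

$$
\Big|\sqrt{\mathcal G_t(E)}-\sqrt{\mathcal G_t^*(E)}\Big|\le\sqrt{2e_t}. \tag{6}
$$

Since revision never lowers a score, $Q_t(U)\ge P_t(U)$ for every upper set $U$.

A *run* is an interval of generations in which $P_t=\mathcal G_{t-1}$, except possibly at the first. A set $U$ is *secured at $t$* if $\mathcal G_t^*(U)\ge3/4$.

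**The Effect of the Filter**

**Lemma 1.** *Let $U$ be an upper set, $Q^*=\mathrm{Sel}(Q)$, $a=Q(U)$ and $b=Q(U^{(1)})$.*

*(a) $Q^*(U)\ge a$. If $b>0$, then $Q^*(U)\ge a\,g(b)/b$.*

*(b) $1-Q^*(U^{(1)})\le(1-a)^{N-1}(1-b)\le(1-a)^N$.*

*Proof.* (a) Let $J$ and $J'$ count the candidates in $U$ and in $U^{(1)}$. If $J\ge1$, the best candidate is in $U$, so every survivor is among the $J'$ candidates in $U^{(1)}$. Selection probabilities are nondecreasing in the score, and the $J$ candidates in $U$ have the highest scores. They therefore receive total probability at least $J/J'$. Now $\mathbb P(J'\ge1)=g(b)$ and $\mathbb E[J/J'\mid J'\ge1]=a/b$. This proves the second claim, which implies the first. If $b=0$, then $a=0$.

(b) Assume $a<1$. The output can lie outside $U^{(1)}$ only if no candidate is in $U$, which has probability $(1-a)^N$. Given this event, the candidates are independent with law $Q(\cdot\mid U^c)$. By (a) applied to this law and to $U^{(1)}$, the output lies outside $U^{(1)}$ with conditional probability at most $(1-b)/(1-a)$. ∎

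**Keeping and Gaining a Level**

**Lemma 2** (Retention). *Let $W$ be a run with $\sum_{t\in W}e_t\le1/32$, and let $U=A_h^{(j)}$ be secured at $t_0\in W$. Then $\mathcal G_t(U)\ge1/2$ for all $t\ge t_0$ in $W$.*

*Proof.* Suppose first that errors are in total variation. Then $\mathcal G_{t_0}(U)\ge3/4-e_{t_0}$. For $t>t_0$, Lemma 1(a) gives $\mathcal G_t(U)\ge\mathcal G_{t-1}(U)-e_t$. Summing proves the claim.

In the Hellinger case $U^{(1)}=U$, and each total variation error is at most $\sqrt{2/32}=1/4$. So $\mathcal G_t^*(U)\ge3/4$ implies $\mathcal G_t(U)\ge1/2$. By Lemma 1(b), this implies $\mathcal G_{t+1}^*(U)\ge3/4$, and the claim follows by induction. ∎

**Lemma 3** (One Step). *If $U$ is an upper set and $Q_t(U)\ge a>0$, then at least one of the following holds:*

*(i) $U^{(2)}$ is secured at $t$;*

*(ii) $\mathcal G_t(U)\ge\sqrt r\,a$;*

*(iii) $e_t>Na/484$.*

*Proof.* If $Q_t(U^{(1)})\ge\beta$, then Lemma 1(b) applied to $U^{(1)}$ gives (i). Otherwise Lemma 1(a) gives $\mathcal G_t^*(U)\ge ra$. If (iii) fails, then $2e_t\le ra/121$. By (6) and (5), $\mathcal G_t(U)\ge(10/11)^2ra\ge\sqrt r\,a$. ∎

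**Lemma 4** (Climbing). *Let $U$ be an upper set and $W$ a run. Suppose $Q_t(U)\ge c'>0$ for all $t\in W$, and $U^{(2)}$ is never secured in $W$. Then*

$$
|W|\le\frac{6\log(1/c')}{\log N}+\frac{2500}{Nc'}\sum_{t\in W}e_t .
$$

*Proof.* Number the generations of $W$ as $1,\dots,|W|$. Put $a_0=c'$ and $a_t=\max\{c',\mathcal G_t(U)\}$, so that $Q_t(U)\ge a_{t-1}$. Let $X_t=\log(a_t/c')/\log\sqrt r$. Then $X_0=0$, and $0\le X_t\le6\log(1/c')/\log N$ by (5).

Apply Lemma 3 with $a=a_{t-1}$. Case (i) is excluded. In case (ii), $X_t\ge X_{t-1}+1$. In case (iii), the inequality $\log u\le u-1$ and (5) give

$$
X_{t-1}+1\le\frac{5a_{t-1}}{c'}\le\frac{2500\,e_t}{Nc'} .
$$

Since $X_t\ge0$, in both cases $X_t\ge X_{t-1}+1-2500e_t/(Nc')$. Sum over $t$. ∎

**Lemma 5** (Concentration). *Let $U$ be an upper set. Suppose $P_t=\mathcal G_{t-1}$ and $\mathcal G_{t-1}(U)\ge1/2$ for $T-k_3<t\le T$, and*

$$
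6\sum_{j=0}^{k_3-1}(3/4)^je_{T-j}\le\tau/2. \tag{7}
$$

*Then $\mathcal G_T(U^{(1)})\ge1-\tau$.*

*Proof.* Let $b_t=1-\mathcal G_t(U^{(1)})$. Lemma 1(b) gives $1-\mathcal G_t^*(U^{(1)})\le b_{t-1}/2$. By (6) and $(u+v)^2\le\frac32u^2+3v^2$, we get $b_t\le\frac34b_{t-1}+6e_t$. Iterate this and use $(3/4)^{k_3}\le\tau/2$. ∎

By Markov's inequality, (7) fails with probability at most $48\delta/\tau$.

**Clean Epochs**

Put $\sigma=\eta/10$. Split each epoch into a first, a middle and a last part, of lengths $k_1,k_2,k_3$. Epoch $i\ge1$ is *clean* if (7) holds at $T=ik$ and

$$
\sum_{t\in\text{epoch}}e_t\le\frac\sigma{1000},\qquad \sum_{t\in\text{middle part}}e_t<\frac{k_2Nc}{5000}.
$$

By Markov's inequality, each epoch is unclean with probability at most

$$
p_0=\delta\Big(\frac{1000k}\sigma+\frac{5000}{Nc}+\frac{48}\tau\Big). \tag{8}
$$

**Lemma 6.** *Suppose epoch $i$ is clean and the mixture (2) gives mass at least $\sigma/4$ to $A_h^{(2)}$. Put $h'=\min\{h+1,L\}$. Then*

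$$
\widehat{\mathcal G}_i\big(A_{h'}^{(2)}\big)\ge\tfrac12,\qquad \widehat{\mathcal G}_i\big(A_{h'}^{(3)}\big)\ge1-\tau .
$$

*Proof.* The epoch is a run, and Lemma 2 applies to it.

In the first part, apply Lemma 3 repeatedly to $U=A_h^{(2)}$, starting from $a=\sigma/4$. Case (iii) would require $e_t>\sigma/968$, so it never occurs. If case (i) never occurred, the mass of $U$ would reach $(\sigma/4)r^{k_1/2}>(\sigma/4)e^{k_1/5}\ge1$, which is impossible. Hence $A_h^{(4)}$ is secured in the first part.

By Lemma 2, $A_h^{(4)}$ then keeps mass at least $1/2$, and so does its superset $A_{h'-1}^{(4)}$. Assumption 1 gives $Q_t(A_{h'})\ge c$ throughout the middle part. If $A_{h'}^{(2)}$ were never secured there, Lemma 4 would give

$$
k_2<\frac{6\log(1/c)}{\log N}+\frac{k_2}2\le k_2 .
$$

So it is secured in the middle part. Lemma 2 gives the first conclusion, and also the hypothesis of Lemma 5 for $U=A_{h'}^{(2)}$. Lemma 5 gives the second conclusion. ∎

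**A Bound on Harmonically Weighted Increases**

We use Hilbert's inequality with Schur's constant [see Montgomery and Vaughan, 1974]: for complex $z_1,\dots,z_M$,

$$
\Big|\sum_{i\ne i'}\frac{z_{i'}\overline{z_i}}{i'-i}\Big|\le\pi\sum_i|z_i|^2 .
$$

**Lemma 7.** *For all $v_1,\dots,v_M\in\{0,\dots,L\}$,*

$$
\sum_{i<i'}\frac{\operatorname{sgn}(v_{i'}-v_i)}{i'-i}\le M(2+\log L).
$$

*Proof.* For real $\omega$, take $z_i=\exp(\sqrt{-1}\,\omega v_i)$ and pair the terms $(i,i')$ and $(i',i)$. This gives

$$
\Big|\sum_{i<i'}\frac{\sin(\omega(v_{i'}-v_i))}{i'-i}\Big|\le\frac{\pi M}2. \tag{9}
$$

Let $L'=L+1$. The vectors $(\sin(\pi qu/L'))_{u=1}^L$, for $q=1,\dots,L$, are orthogonal with squared norm $L'/2$. The sum of the entries of the $q$-th vector is $\cot(\pi q/(2L'))$ for odd $q$ and zero for even $q$. Expanding the all-ones vector in this basis, and extending by oddness, we obtain for all integers $|u|\le L$

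$$
\operatorname{sgn}(u)=\sum_{q\le L,\ q\text{ odd}}\frac2{L'}\cot\Big(\frac{\pi q}{2L'}\Big)\sin\Big(\frac{\pi qu}{L'}\Big).
$$

The $q$-th coefficient lies in $[0,4/(\pi q)]$. The coefficients therefore sum to at most $\frac4\pi(1+\frac12\log L)$. Apply (9) to each term. ∎

**Many Checkpoints Reach the Top**

For every integer $i$, define the level of checkpoint $i$ by

$$
v_i=\max\big\{h:\widehat{\mathcal G}_i(A_h^{(2)})\ge1/2\big\}\in\{0,\dots,L\}.
$$

The sets are nested, so $v_i\ge h$ implies $\widehat{\mathcal G}_i(A_h^{(2)})\ge1/2$.

Fix $I>M$ and let $\mathcal I=\{I-M,\dots,I-1\}$. Let $d$ be the fraction of epochs in $\mathcal I$ that are unclean.

**Lemma 8.** *If $d\le\sigma$, then $v_i=L$ for at least a $\sigma$ fraction of $i\in\mathcal I$.*

*Proof.* Put

$$
S_i=\sum_{j=1}^M\frac{\operatorname{sgn}(v_i-v_{i-j})}j .
$$

We bound $\sum_{i\in\mathcal I}S_i$ from both sides.

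The terms with $i-j\in\mathcal I$ sum to at most $M(2+\log L)$ by Lemma 7. For each $j$, exactly $j$ indices $i\in\mathcal I$ have $i-j\notin\mathcal I$, so the other terms sum to at most $M$. Also $H_M\ge\log M\ge(1+\eta)(3+\log L)$. Therefore

$$
\frac1{MH_M}\sum_{i\in\mathcal I}S_i\le\frac1{1+\eta}\le1-5\sigma. \tag{10}
$$

Now let $i\in\mathcal I$ be clean with $v_i<L$. We claim that

$$
\frac1{H_M}\sum_{j\le M:\ v_{i-j}\ge v_i}\frac1j<\sigma .
$$

Otherwise the harmonic half of (2) would give mass at least $\sigma/4$ to $A_{v_i}^{(2)}$, and Lemma 6 would yield $v_i\ge v_i+1$. The claim implies $S_i\ge(1-2\sigma)H_M$.

If $v_i=L$ then $S_i\ge0$, and in all cases $S_i\ge-H_M$. Let $u$ be the fraction of $i\in\mathcal I$ that are clean with $v_i<L$. Then (10) gives $(1-2\sigma)u-d\le1-5\sigma$. As $u\le1$, it follows that $u\le1-3\sigma+d$. The fraction of indices with $v_i=L$ is thus at least $1-u-d\ge3\sigma-2d\ge\sigma$. ∎

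**Final Error Bound**

Suppose that $d\le\sigma$ and that epoch $I$ is clean. By Lemma 8, the uniform half of (2) gives mass at least $\sigma/4$ to $A_L^{(2)}$ at the start of epoch $I$. Lemma 6 with $h=L$ then gives $\widehat{\mathcal G}_I(A^\star)\ge1-\tau$.

By (8) we have $\mathbb E\,d\le p_0$, whatever the dependence between epochs. Markov's inequality yields

$$
\mathrm{Fail}(\mathcal G_{Ik})\le p_0/\sigma+p_0 .
$$

Finally,

$$
\frac{\log(1/c)}{\log N}=1+\frac{\log(1/(Nc))}{\log N}\le1+\frac2{Nc}, \tag{11}
$$

so $k\lesssim\log(2/\eta)+1/\tau+1/(Nc)$. Substituting in (8) and using (3) proves (4). ∎

## F Proof of Theorem 1: Collapse under Verification

Let $\mu$ be uniform on $[0,1]$, let $\mathcal Y=\{0,1\}$, and let $y^*\equiv1$. The model with parameter $\theta\in[0,1]$ outputs $\mathbf 1\{x\ge\theta\}$. Start at $\theta_0=0$.

All candidates for a prompt coincide, so $\mathcal G_t^*=\mathcal G_{t-1}$, which lies in the class. Let $\theta_t$ be the smallest sampled prompt with label 1, or $\theta_t=1$ if there is none. This is a maximum likelihood estimator.

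For $0\le u<1-\theta_{t-1}$, we have $\mathbb P(\theta_t-\theta_{t-1}>u\mid\theta_{t-1})=(1-u)^n$. Integrating,

$$
\mathbb E[\theta_t-\theta_{t-1}\mid\theta_{t-1}]=\frac{1-\theta_{t-1}^{\,n+1}}{n+1}\in\Big[\frac{1-\theta_{t-1}}{n+1},\ \frac1{n+1}\Big].
$$

The upper bound gives $\mathbb E\,e_t\le1/(n+1)$. The lower bound gives $\mathbb E[1-\theta_T]\le(1-\frac1{n+1})^T$. Since $\mathrm{Err}(\mathcal G_T)=\mathbb E\,\theta_T$, the theorem follows. ∎

## G Proof of Theorem 2: Error Bound for the Plain Loop

Put $w=\lceil12K\rceil$. Let $W$ consist of the last $w+k_3$ generations up to $T$, and let $W_1$ be the first $w$ of them. By Markov's inequality, outside an event of probability at most

$$
\delta\Big(32(w+k_3)+\frac{5000}{Nc}+\frac{48}\tau\Big),
$$

we have $\sum_We_t\le1/32$, $\sum_{W_1}e_t<wNc/5000$, and (7). Assume these three inequalities.

Divide $W_1$ into consecutive stages. Stage $h$ ends at its first generation that secures $A_h^{(2)}$. By Lemma 2 and Assumption 1, $Q_t(A_h)\ge c_h$ throughout stage $h$. For $h=1$ this holds because $A_0=\mathcal Y$.

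Suppose stage $L$ does not end within $W_1$. Apply Lemma 4 to each stage, omitting its securing generation. Summing gives

$$
w\le L+\sum_{h=1}^L\frac{6\log(1/c_h)}{\log N}+\frac{2500}{Nc}\sum_{t\in W_1}e_t<6K+\frac w2\le w,
$$

a contradiction. So $A_L^{(2)}$ is secured in $W_1$. Lemmas 2 and 5 give $\mathcal G_T(A^\star)\ge1-\tau$. Since $k_3\lesssim1/\tau$, the theorem follows. ∎

*Proof of Corollary 1.* Take $L=1$, $A_1=\boldsymbol y_\gamma^+$ and $c=C_0$. By (11), $K\le2+2/(NC_0)$. The target is $\boldsymbol y_\gamma^+$ in the separated case, and is always contained in $\boldsymbol y_{4\gamma}^+$. Apply Theorem 2 and (3). ∎

*Proof of Corollary 2.* Put $c=\sqrt{\delta/(NC_\gamma)}\le1$. Every model satisfies $(\mathcal GR)(A_1\mid x)\ge\mathcal G_0(A_1\mid x)$. So Assumption 1 holds at every prompt with $\mathcal G_0(A_1\mid x)\ge c$. By Markov's inequality, the other prompts have mass at most $cC_\gamma$. The proof of Theorem 2 treats prompts separately, so with (11) it gives

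$$
\mathrm{Fail}(\mathcal G_T)\lesssim\frac\delta\tau+\frac\delta{Nc}+cC_\gamma=\frac\delta\tau+2\sqrt{\frac{C_\gamma\delta}N}.
$$

The burn-in follows from $K\lesssim1+\log(C_\gamma/\delta)$. ∎

## H Proof of Theorem 4: Lower Bounds

Let $\mu$ be uniform on $[0,1]$, and put $\rho=2c\le1/4$. Call a law $G$ *admissible* if $G(A_h)\ge\rho\,G(A_{h-1})$ for all $h$. Admissible models satisfy Assumption 1.

Mixing preserves admissibility. So does filtering on a separated ladder, because $\mathrm{Sel}(G)(A_h)=g(G(A_h))$ and $g(\rho u)\ge\rho g(u)$. In each construction we set $\mathcal G_t=\mathcal G_t^*$ except where stated otherwise. All models will then be admissible.

**The Term $\delta/(Nc)$**

Let $\mathcal Y=Y_0\cup\{y^*\}$ and $A_1=\dots=A_L=\{y^*\}$. Write $[y]$ for the point mass at $y$. Fix $z\in Y_0$ and put

$$
\mathcal G_0=\rho[y^*]+(1-\rho)\mathrm{Unif}(Y_0),\qquad Z=\rho[y^*]+2\rho[z]+(1-3\rho)\mathrm{Unif}(Y_0).
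$$

Take $Y_0$ large enough that the ladder is separated. On a set of prompts of mass $\min\{1,\delta/(2N\rho)\}$, let $\mathcal G_t=Z$ for all $t\ge1$.

On this set $P_t$ is a mixture of $\mathcal G_0$ and $Z$. Hence $P_t(y^*)=\rho$ and $D_{\rm TV}(P_t,Z)\le2\rho$. All members of $Y_0$ have the same score, so filtering preserves the conditional law on $Y_0$. It therefore moves $P_t$ by $g(\rho)-\rho\le N\rho$ in total variation. Thus $e_t\le2N\rho$ on this set, and $\mathbb E\,e_t\le\delta$.

Every prompt in the set fails. Its most likely response is $z$, so this also bounds the test error from below.

**The Term $\delta/\tau$**

Now let $\mathcal Y$ be a disjoint union $Y_0\cup\dots\cup Y_L$ with $Y_L=\{y^*\}$, and let $A_h=\bigcup_{j\ge h}Y_j$. Let $\mathcal G_0$ be uniform on each $Y_h$, with $\mathcal G_0(A_h)=\rho^h$. Choose the sizes of $Y_{L-1},\dots,Y_0$ in turn so that each level scores more than $\gamma$ below the next.

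On a set of mass $\min\{1,\delta/(2\tau)\}$, put $\mathcal G_T=(1-2\tau)\mathcal G_T^*+2\tau\mathcal G_0$. There $e_T\le2\tau$ and $\mathcal G_T(y^*)\le1-2\tau+\tau/2<1-\tau$.

The worse of these two instances proves the first assertion.

**The Term $\delta\Lambda/m$**

Use the second base model and ladder. Put

$$
J=\Big\lfloor\frac{\log(1/(4\rho^L))}{\log N}\Big\rfloor\ge0,\qquad q=1+\lfloor J/m\rfloor\ge\frac{J+1}m .
$$

Since $qm\le m+\Lambda\le T$, the last $qm$ generations split into $q$ blocks of length $m$. Assign to the blocks disjoint sets of prompts, each of mass $\min\{\delta,1/q\}$. During each block, put $\mathcal G_t=\mathcal G_0$ on its set. Then $\mathbb E\,e_t\le\delta$.

At the end of a block, every model in memory gives $y^*$ probability $\rho^L$ on that block's set. Each later generation multiplies the largest such probability by at most $N$, and at most $J$ generations remain. So $\mathcal G_T(y^*)\le N^J\rho^L\le1/4$ on all $q$ sets, and $\mathrm{Fail}(\mathcal G_T)\ge\min\{1,q\delta\}$.

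Finally, $c\le1/8$ gives $\log(1/\rho)\ge\frac23\log(1/c)$. Hence $3(J+1)\ge J+3\ge\frac23\Lambda$, and $q\ge2\Lambda/(9m)$. ∎

## I Proof of Theorem 5: Guarantees for Transformer-Based LLMs

**Local Confidence**

Revision keeps the accepted prefix, so it never lowers the score. Let $y\in A_{h-1}$. Either $y\in A_h$ already, or its $h$-th token is resampled from $\mathcal G_0$ and is accepted with probability at least $\rho$. Assumption 1 therefore holds for all models with $c_h=\rho/2$. The ladder is separated because $\gamma=0$, so we may use the squared Hellinger error.

**The Fitting Error**

Condition on the generations before $t$. Write $G^*=\mathcal G_t^*$, let $(x_j,y_j)_{j\le n}$ be the sample, and let $\hat\theta$ be the maximum likelihood estimator. Define

$$
a(\theta)=\mathbb E_x\sum_y\sqrt{\mathcal G_\theta(y\mid x)G^*(y\mid x)},\qquad F(\theta)=a(\theta)^{-n}\prod_{j=1}^n\sqrt{\frac{\mathcal G_\theta(y_j\mid x_j)}{G^*(y_j\mid x_j)}} .
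$$

For each fixed $\theta$, we have $\mathbb E F(\theta)=1$.

Take a $1/(\lambda\ell n)$-net $\Theta'\subseteq\Theta$ with $|\Theta'|\le(1+2B\lambda\ell n)^p$. Moving $\theta$ to the nearest net point changes each sequence log-probability by at most $1/n$. It thus changes $\log F$ by at most $\frac12+\frac12$. By Jensen's inequality,

$$
\mathbb E\log F(\hat\theta)\le1+\mathbb E\log\sum_{\theta'\in\Theta'}F(\theta')\le1+\log|\Theta'| .
$$

For any fixed $\theta$, optimality of $\hat\theta$ gives

$$
\log F(\hat\theta)\ge-n\log a(\hat\theta)+\frac12\sum_{j=1}^n\log\frac{\mathcal G_\theta(y_j\mid x_j)}{G^*(y_j\mid x_j)} .
$$

Take expectations, and use $\mathbb E_xe_t(x)=1-a(\hat\theta)\le-\log a(\hat\theta)$. Then optimize over $\theta$ and average over the earlier generations. This yields

$$
\mathbb E\,e_t\le\frac\alpha2+\frac{1+p\log(1+2B\lambda\ell n)}n .
$$

Apply Theorem 3 with $\delta$ equal to the smaller of this quantity and one. ∎
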